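\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\SD}{X_{\mathrm{sp}}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\saddleset}[1]{\operatorname{Saddle}(#1)}
\newcommand{\ddt}{\frac{d}{dt}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\allowdisplaybreaks

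\begin{document}

\title{Saddle-point dynamics: drift along manifolds of saddle points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the saddle-point (gradient descent-ascent) dynamics moves along an asymptotically stable manifold of min-max saddle points. Cherukuri, Gharesifard, and Cort\'es proved that a set of saddle points attracts nearby trajectories if the function grows polynomially along its normals and the mixed Hessian varies slowly. To obtain convergence to a point, they also assumed that each saddle point is stable. We find the growth exponent at which this assumption becomes necessary. For $\CC^5$ functions and exponents below six, it holds automatically. At exponent six, the motion along the manifold is arbitrary: any smooth flow on a compact manifold is followed, in logarithmic time, by almost all nearby trajectories of a saddle-point dynamics in this class. We also give a polynomial of degree six whose saddle points form an asymptotically stable circle, and for which almost every trajectory has the entire circle as its limit set.
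\end{abstract}

\section{Introduction}\label{sec:intro}

A bounded trajectory of the gradient dynamics of a polynomial converges to a point, even when the critical points form a continuum~\cite{Loj}, and every local minimizer is stable~\cite{AK}. For the saddle-point dynamics of a convex-concave function, every saddle point is likewise stable, and a trajectory that accumulates at one converges to it, see e.g.~\cite{CGC}. One might thus expect that, for a polynomial without convexity, the only difficulty is to reach the set of saddle points. We ask what happens once this is guaranteed: does a trajectory attracted by a manifold of saddle points come to rest and, if not, how can it move? The question matters whenever the dynamics is used to select one solution of a game or of an optimization problem.

\subsubsection*{Literature review}

The study of saddle-point dynamics goes back to~\cite{AHU}. For convex-concave functions, convergence criteria are given in~\cite{CGC,CMLC,YM} and the limiting solutions are described in~\cite{HL}. The work closest to ours is that of Cherukuri, Gharesifard, and Cort\'es~\cite{CGC}, who also treat continua of saddle points without convexity. They obtain convergence to a point when the linearization is exponentially stable transversally to a manifold of saddle points. For degenerate linearizations, they introduce conditions along proximal normals that make the set asymptotically stable, and they leave the stability of its individual points as a hypothesis. General tests for this property, based on nontangency and on arc length, are developed in~\cite{BB03,BB10}.

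Without convexity, descent-ascent dynamics is known to have cycles and spurious attractors~\cite{FVP,GLWM,HMC}. Periodic orbits occur even under a two-sided Polyak--\L{}ojasiewicz condition~\cite{Mou}. These orbits stay away from the saddle points, whereas the trajectories studied here approach them. Gradient trajectories can approach a circle of critical points without converging~\cite{PdM}, but only for nonanalytic functions. Transverse oscillations are known to cause a drift along manifolds of minimizers for gradient methods with nonvanishing steps~\cite{ALP}. There the discretization sustains the oscillation, while here it dies out. Finally, \cite{AFP} shows that replicator dynamics in matrix games can approximate arbitrary dynamical systems. We are not aware of earlier work on which motions are possible along an asymptotically stable set of min-max saddle points.

\subsubsection*{Statement of contributions}

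We work under the proximal normal conditions of~\cite{CGC} and call the larger of their two growth exponents the \emph{order}. Our first contribution, Theorem~\ref{th:conv}, shows that for a $\CC^5$ function and a manifold of saddle points of order less than six, each point of the manifold is stable and each nearby trajectory converges to a point, at an explicit rate. This requires neither analyticity nor finite length of the trajectories. At order six, the distance traveled along a compact manifold up to time $t$ is $O(\log t)$.

Our second contribution, Theorem~\ref{th:univ}, shows that both statements are sharp and that nothing else constrains the motion at order six. Given any smooth vector field on a compact manifold, we write down a function that has this manifold as its set of global saddle points, and whose saddle-point trajectories are asymptotic to the orbits of the field, traversed in logarithmic time. The same construction yields the polynomial
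\begin{equation}\label{eq:circle}
F(x,z)=\tfrac14(\norm{\theta}^2-1)^2+\tfrac12\det(\theta,u)^2+u^\top z\,\bigl(1+\det(u,z)\bigr)+\tfrac16\norm{u}^6-\tfrac16\norm{z}^6 ,
\end{equation}
where $x=(\theta,u)$ and $\theta,u,z\in\real^2$. Its saddle points form an asymptotically stable circle, none of them is stable, and almost every trajectory in $\real^6$ converges to the circle while winding around it forever (Theorem~\ref{th:circle}). Hence the results of~\cite{Loj,AK} do not extend to saddle-point dynamics, even on an asymptotically stable set of global saddle points.

\subsubsection*{Organization}

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:below} proves convergence to a point below order six. Section~\ref{sec:six} constructs the functions of order six, and Section~\ref{sec:concl} lists the cases left open. Two auxiliary lemmas are in the Appendix.

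\section{Preliminaries}\label{sec:prelim}

We collect here our conventions and some standard facts on submanifolds.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $(u;w)$ for the concatenation of two vectors, and $D^kF[\cdot,\dots,\cdot]$ for the $k$th derivative of $F$ as a symmetric multilinear form. The exterior product $u\wedge w$ is bilinear and satisfies $\norm{u\wedge w}^2=\norm{u}^2\norm{w}^2-(u^\top w)^2$. The letters $c$ and $C$ denote positive constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$. Smooth means $\CC^\infty$, stable means Lyapunov stable, and a dot denotes the derivative along the dynamics.

\subsection{Manifolds and normals}

By a \emph{manifold} we mean a nonempty closed subset $\cS$ of a Euclidean space that is a smooth embedded submanifold, without boundary and of positive codimension. Its proximal normals at $p_*$ are the vectors orthogonal to the tangent space $T_{p_*}\cS$. We let $\Pi$ be the orthogonal projection onto this tangent space. If $\eta(s)$ is a normal field along a curve $\gamma(s)$ in $\cS$, then $\Pi\eta'=-A_\eta\gamma'$, where the shape operator $A_\eta$ is a symmetric map of the tangent space that depends linearly on $\eta$. The field is \emph{parallel} if $\eta'$ is tangent to $\cS$. Every normal vector has a unique parallel extension along $\gamma$, and this extension has constant norm.

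On a neighborhood of $\cS$, the nearest-point projection $\pi$ is single-valued and smooth. For $p$ in this neighborhood, we write
\[
p_*=\pi(p),\qquad \eta=p-p_*,\qquad \rho=\norm{\eta},
\]
so that $\rho$ is the distance to $\cS$. One has
\begin{equation}\label{eq:dpi}
\nabla\bigl(\tfrac12\rho^2\bigr)=\eta,\qquad D\pi(p)=(I-A_\eta)^{-1}\Pi .
\end{equation}

\subsection{Saddle points}

Let $F:\real^n\times\real^m\to\real$ be $\CC^2$. We call $(x_*,z_*)$ a \emph{saddle point} if $F(x_*,z)\le F(x_*,z_*)\le F(x,z_*)$ for all $x$ near $x_*$ and $z$ near $z_*$. It is \emph{global} if this holds for all $x$ and $z$. The set of saddle points is $\saddleset{F}$. On a manifold $\cS\subset\saddleset{F}$ we have $\nabla F=0$. Hence $F$ is locally constant on $\cS$, and $D^2F[\tau,\cdot]=0$ for every vector $\tau$ tangent to $\cS$.

\section{Problem statement}\label{sec:problem}

With $p=(x,z)$, the saddle-point dynamics $\dot p=\SD(p)$ of $F$ is
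\begin{equation}\label{eq:sd}
\dot x=-\nabla_xF(x,z),\qquad \dot z=\nabla_zF(x,z).
\end{equation}
The next definition gathers the hypotheses of~\cite[Proposition 5.5]{CGC}.

\begin{definition}[Proximal normal conditions]\label{def:pn}
The function $F$ satisfies the \emph{proximal normal conditions} on a closed set $\cS\subset\saddleset{F}$ if there are $\lambda_M,k_1,k_2,\alpha_1,\beta_1>0$ and $L_x,L_z,\alpha_2,\beta_2\ge0$, with
\begin{equation}\label{eq:exponents}
(L_x=0\ \text{ or }\ \alpha_1\le\alpha_2+1)\quad\text{and}\quad(L_z=0\ \text{ or }\ \beta_1\le\beta_2+1),
\end{equation}
such that the following hold for each $(x_*,z_*)\in\cS$ and each proximal normal $\eta=(\eta_x,\eta_z)$ at this point with $\norm{\eta}<\lambda_M$:
\begin{itemize}
\item[(P1)] on $[0,1]$, the map $t\mapsto F(x_*+t\eta_x,z_*)$ is convex and $t\mapsto F(x_*,z_*+t\eta_z)$ is concave;
\item[(P2)] $F(x_*+\eta_x,z_*)-F(x_*,z_*)\ge k_1\norm{\eta_x}^{\alpha_1}$ and $F(x_*,z_*)-F(x_*,z_*+\eta_z)\ge k_2\norm{\eta_z}^{\beta_1}$;
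\item[(P3)] for all $t\in[0,1]$,
\[
\norm{\nabla_{xz}F(x_*+t\eta_x,z_*+\eta_z)-\nabla_{xz}F(x_*+\eta_x,z_*+t\eta_z)}\le L_x\norm{\eta_x}^{\alpha_2}+L_z\norm{\eta_z}^{\beta_2}.
\]
\end{itemize}
We call $\mu=\max\{\alpha_1,\beta_1\}$ the \emph{order}.
\end{definition}

It is shown in~\cite{CGC} that these conditions make $\cS$ locally asymptotically stable, and that convergence is to a point provided each point of $\cS$ is stable. We take $\cS$ to be a manifold and pose two questions. For which orders does the proviso follow from the conditions? For the remaining orders, what can the curve $t\mapsto\pi(p(t))$ do?

\section{Convergence analysis for saddle functions of order less than six}\label{sec:below}

In this section $F$ satisfies the proximal normal conditions on a manifold $\cS$. We compare the speeds of a trajectory towards $\cS$ and along $\cS$ by relating both to the gap
\[
G(p)=F(x,z_*)-F(x_*,z),\qquad (x_*,z_*)=\pi(p).
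\]

\subsection{Normal and tangential speeds}

The estimate of the normal speed is essentially contained in the proof of~\cite[Proposition 5.5]{CGC}. We need it in terms of $G$.

\begin{lemma}[Speed towards the saddle set]\label{le:normal}
On a neighborhood of $\cS$,
\begin{equation}\label{eq:diss}
\rho\dot\rho\le-\tfrac12G,\qquad G\ge k_1\norm{\eta_x}^{\alpha_1}+k_2\norm{\eta_z}^{\beta_1}\ge c\rho^{\mu}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\rho<\min\{1,\lambda_M\}$. The lower bound on $G$ follows from (P2). By~\eqref{eq:dpi} and the fundamental theorem of calculus,
\[
\rho\dot\rho=-\eta_x^\top\nabla_xF(x,z_*)+\eta_z^\top\nabla_zF(x_*,z)+R,
\]
where $R$ is the integral over $t\in[0,1]$ of the matrix difference in (P3), evaluated as a bilinear form on $\eta_x$ and $\eta_z$. By (P1), the first two terms add up to at most $-G$. By (P3) and~\eqref{eq:exponents}, $|R|\le\rho(L_x\norm{\eta_x}^{\alpha_1}+L_z\norm{\eta_z}^{\beta_1})\le C\rho G$, which is at most $G/2$ for small $\rho$.
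\end{proof}

Since $G=O(\rho^2)$ locally, the order is at least two. The lemma also shows that all equilibria near $\cS$ belong to $\cS$. Lemma~\ref{le:product} then implies that $\cS$ is locally the product of a submanifold of $\real^n$ and a submanifold of $\real^m$. This structure underlies the main estimate of the section.

\begin{proposition}[Speed along the saddle set]\label{pr:tangential}
Let $F$ be $\CC^5$ and $\mu\le6$. Then each $p_0\in\cS$ has a neighborhood on which
\begin{equation}\label{eq:tangential}
\norm{D\pi(p)\SD(p)}\le C\rho\sqrt{G}.
\end{equation}
\end{proposition}
\begin{proof}
Near $p_0$, we have $\cS=\MM\times\NN$ and we may assume $F=0$ on $\cS$.

\emph{Step I: reduction to a function of three variables.} Take $p=p_*+\eta$ near $p_0$ and a unit vector $\tau\in T_{p_*}\cS$. Let $\gamma:[-s_0,s_0]\to\cS$ be the geodesic with $\gamma(0)=p_*$ and $\gamma'(0)=\tau$, where $s_0>0$ is small and independent of $p$ and $\tau$. Put $\rho_1=\norm{\eta_x}$ and $\rho_2=\norm{\eta_z}$. Write $(\eta_x,0)=\rho_1e_1$ and $(0,\eta_z)=\rho_2e_2$, with $e_i=0$ if $\rho_i=0$. Because $\cS$ is a product, $e_1$ and $e_2$ are normal vectors, and their parallel extensions along $\gamma$ stay in $\real^n\times\{0\}$ and $\{0\}\times\real^m$, respectively. Define
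\[
\Phi(s,r_1,r_2)=F\bigl(\gamma(s)+r_1e_1(s)+r_2e_2(s)\bigr).
\]
The derivatives of $\Phi$ up to order five are bounded uniformly in $p$ and $\tau$, and
\[
\partial_s\Phi(0,\rho_1,\rho_2)=\nabla F(p)^\top(I-A_\eta)\tau .
\]
The product structure makes $\Pi$ block diagonal, so $\norm{\Pi\SD}=\norm{\Pi\nabla F}$. Also, $\norm{A_\eta}\le1/2$ near $p_0$. By~\eqref{eq:dpi}, it therefore suffices to prove $|\partial_s\Phi(0,\rho_1,\rho_2)|\le C\rho\sqrt G$. We split
\[
\Phi=\Phi_1+\Phi_2+\Phi_{12},\qquad \Phi_1(s,r_1)=\Phi(s,r_1,0),\quad \Phi_2(s,r_2)=\Phi(s,0,r_2).
\]

\emph{Step II: the pure terms.} By (P2), $\Phi_1(s,\rho_1)\ge0\ge\Phi_2(s,\rho_2)$ for all $s$, and $G=\Phi_1(0,\rho_1)-\Phi_2(0,\rho_2)$. Both $\Phi_i$ and $\partial_{r_i}\Phi_i$ vanish at $r_i=0$ for all $s$. Hence $|\Phi_i|+|\partial_s^2\Phi_i|\le Cr_i^2$. Lemma~\ref{le:glaeser} gives
\[
|\partial_s\Phi_i(0,\rho_i)|\le C\rho_i\,|\Phi_i(0,\rho_i)|^{1/2}\le C\rho\sqrt G,\qquad i\in\{1,2\}.
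\]

\emph{Step III: the mixed term.} The function $\partial_s\Phi_{12}$ vanishes when $r_1r_2=0$, so it is $O(r_1r_2)$. If $\alpha_1\le2$ or $\beta_1\le2$, then~\eqref{eq:diss} gives $\min\{\rho_1,\rho_2\}\le C\sqrt G$ and we are done.

Assume then that $\alpha_1,\beta_1>2$. By~\eqref{eq:exponents}, the right-hand side of (P3) is $o(\norm{\eta})$. Apply (P3) at $\gamma(s)$ with $t=0$ and normal $\lambda e_i(s)$, divide by $\lambda$, and let $\lambda\to0$. This yields
\begin{equation}\label{eq:third}
D^3F(\gamma(s))[e_i(s),w_1,w_2]=0\quad\text{for all }w_1\in\real^n\times\{0\},\ w_2\in\{0\}\times\real^m,\ i\in\{1,2\}.
\end{equation}
Taylor's formula for the $\CC^4$ function $\partial_s\Phi_{12}$ reads
\[
\partial_s\Phi_{12}(0,\rho_1,\rho_2)=c_{11}'(0)\rho_1\rho_2+c_{21}'(0)\rho_1^2\rho_2+c_{12}'(0)\rho_1\rho_2^2+O(\rho^4),
\]
where $c_{11}=D^2F[e_1,e_2]$, $c_{21}=\frac12D^3F[e_1,e_1,e_2]$, and $c_{12}=\frac12D^3F[e_2,e_1,e_2]$ are evaluated along $\gamma$. By~\eqref{eq:third}, $c_{21}$ and $c_{12}$ vanish identically. Writing $\gamma'=w_1+w_2$ with $w_1,w_2$ as in~\eqref{eq:third}, we get
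\[
c_{11}'=D^3F[e_1,w_1,e_2]+D^3F[e_2,e_1,w_2]+D^2F[e_1',e_2]+D^2F[e_1,e_2'].
\]
The first two terms vanish by~\eqref{eq:third}. The last two vanish because $e_1'$ and $e_2'$ are tangent to $\cS$. The mixed term is thus $O(\rho^4)$, and $\rho^4\le C\rho\sqrt G$ since $\mu\le6$.
\end{proof}

\subsection{Convergence to a point}

Combining the two speeds gives our first main result.

\begin{theorem}[Stability of each saddle point below order six]\label{th:conv}
Let $F$ be $\CC^5$ and satisfy the proximal normal conditions with order $\mu$ on a manifold $\cS$.
\begin{enumerate}
\item If $\mu<6$, then each $p_0\in\cS$ is stable under $\SD$. Each trajectory starting near $p_0$ converges to a point $p_\infty\in\cS$, and
\[
\norm{p(t)-p_\infty}\le\rho(t)+C\rho(t)^{3-\mu/2}.
\]
Here $\rho(t)$ decays exponentially if $\mu=2$, and $\rho(t)=O(t^{-1/(\mu-2)})$ if $\mu>2$.
\item If $\mu=6$ and $\cS$ is compact, then for each trajectory starting near $\cS$, the length of the curve $\pi(p(\cdot))$ over $[0,t]$ is $O(\log t)$ as $t\to\infty$.
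\end{enumerate}
\end{theorem}
\begin{proof}
(i) Fix a closed ball centered at $p_0$ on which~\eqref{eq:diss} and~\eqref{eq:tangential} hold. A trajectory starting outside $\cS$ never meets $\cS$. While it stays in the ball, $\rho$ decreases and
\begin{equation}\label{eq:length}
\Bigl\|\ddt\pi(p)\Bigr\|\le C\rho\,\frac{G}{\sqrt G}\le C\rho^{1-\mu/2}G\le-C\ddt\rho^{3-\mu/2}.
\end{equation}
During this time, $\norm{p(t)-p(0)}\le2\rho(0)+C\rho(0)^{3-\mu/2}$. The right-hand side tends to zero as $p(0)\to p_0$. Hence trajectories starting close to $p_0$ never leave the ball, and $p_0$ is stable. The decay of $\rho$ follows from $\dot\rho\le-c\rho^{\mu-1}$. Integrating~\eqref{eq:length} over $[t,\infty)$ shows that $\pi(p(t))$ converges and gives the stated bound.

(ii) By compactness, \eqref{eq:diss} and~\eqref{eq:tangential} hold with uniform constants on a positively invariant set $\{\rho<\rho_0\}$. There, $\rho(T)^4\le C/T$ and $\int_T^\infty G\,dt\le\rho(T)^2$. By the Cauchy--Schwarz inequality, the length over $[T,2T]$ is at most $C\sqrt T\rho(T)^2\le C$. Summing over dyadic intervals completes the proof.
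\end{proof}

\begin{remark}[Relationship with arc-length tests]
Theorem~\ref{th:conv} bounds the length of the projected trajectory only. The trajectory itself may have infinite length, in which case the tests of~\cite{BB10} do not apply. For instance, $F(x,z)=xz+x^4-z^4$ has order four at the origin, and the speed of its nonconstant trajectories is $\asymp t^{-1/2}$. \hfill$\bullet$
\end{remark}

In~\cite{CGC}, the role of (P3) is to make the distance to $\cS$ decrease. We used it a second time, in Step III. The next example shows that this cannot be avoided.

\begin{example}[Drift at order four without (P3)]
Let $x=(\theta,u)\in\real\times\mathbb{C}$ and $z\in\mathbb{C}$, with $\mathbb{C}=\real^2$. Put $w=e^{i\theta}u\bar z$ and
\[
F=\operatorname{Re}w+\tfrac14|u|^4-\tfrac14|z|^4 .
\]
On $\cS=\{u=z=0\}$, conditions (P1) and (P2) hold with $\alpha_1=\beta_1=4$. So does~\eqref{eq:diss}, since $\rho\dot\rho=-|u|^4-|z|^4=-4G$. With $\Delta=|u|^2-|z|^2$, one computes
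\[
\dot\theta=\operatorname{Im}w,\qquad \dot w=i\dot\theta w+\Delta-\rho^2w,\qquad \dot\Delta=-4\operatorname{Re}w-2\rho^2\Delta .
\]
From $\ddt\rho^2\le-\rho^4$ we get $\rho^2\le(t+\rho(0)^{-2})^{-1}$. The equation for $\Delta$ then shows that $\int_0^t\operatorname{Re}w$ is bounded. Since $\ddot\theta=(\operatorname{Re}w-\rho^2)\dot\theta$, we obtain $|\dot\theta(t)|\ge c/(1+t)$ whenever $\dot\theta(0)\ne0$. Almost every trajectory therefore escapes to infinity along $\cS$. \hfill$\bullet$
\end{example}

\section{Convergence analysis for saddle functions of order six}\label{sec:six}

We now show that, at order six, the motion along $\cS$ can be prescribed, even if (P3) holds with $L_x=L_z=0$.

\subsection{A family of saddle functions}

Let $\MM\subset\real^l$ be a compact manifold. Let $h:\real^l\to[0,\infty)$ be smooth, with zero set $\MM$, and with Hessian positive definite on each normal space of $\MM$. For instance, $h$ can equal the squared distance to $\MM$ near $\MM$. Let $m$ be even, let $\Gamma:\real^l\to\real^m$ be smooth and nonvanishing on $\MM$, and set $J=\left[\begin{smallmatrix}0&-I\\ I&0\end{smallmatrix}\right]\in\real^{m\times m}$. For $x=(\theta,u)\in\real^l\times\real^m$, $z\in\real^m$, and $\eps\in(0,1]$, define
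\begin{equation}\label{eq:F}
F(x,z)=h(\theta)+\tfrac12\norm{\Gamma(\theta)\wedge u}^2+u^\top z\,(1+\eps z^\top Ju)+\tfrac16\norm{u}^6-\tfrac16\norm{z}^6 .
\end{equation}
We identify $\MM$ with $\cS=\MM\times\{0\}\times\{0\}$. The saddle-point dynamics is
\begin{subequations}\label{eq:dyn}
\begin{align}
\dot\theta&=-\nabla h-D\Gamma^\top\bigl(\norm{u}^2\Gamma-(\Gamma^\top u)u\bigr),\label{eq:dyn-theta}\\
\dot u&=-\bigl(\norm{\Gamma}^2u-(\Gamma^\top u)\Gamma\bigr)-(1+\eps z^\top Ju)z+\eps(u^\top z)Jz-\norm{u}^4u,\\
\dot z&=(1+\eps z^\top Ju)u+\eps(u^\top z)Ju-\norm{z}^4z .
\end{align}
\end{subequations}
Since $J$ is skew-symmetric,
\begin{equation}\label{eq:energy}
\frac12\ddt\bigl(\norm{u}^2+\norm{z}^2\bigr)=-\norm{\Gamma(\theta)\wedge u}^2-\norm{u}^6-\norm{z}^6 .
\end{equation}

The design is as follows. The term $u^\top z$ makes $(u,z)$ oscillate, and the exterior product confines the oscillation to the direction of $\Gamma(\theta)$. The quartic term pushes it sideways with a force of size $\rho^3$, and $\theta$ is dragged along at speed $\rho^4$. The amplitude decays like $t^{-1/4}$, so this speed just fails to be integrable.

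\begin{lemma}[The family has order six]\label{le:hyp}
The set of global saddle points of~\eqref{eq:F} is $\cS$. On it, $F$ satisfies the proximal normal conditions with $\alpha_1=\beta_1=6$ and $L_x=L_z=0$.
\end{lemma}
\begin{proof}
For $(x_*,0)\in\cS$, we have $F(x_*,z)=-\norm{z}^6/6\le0\le F(x,0)$ for all $x$ and $z$. Conversely, \eqref{eq:energy} shows that $u=z=0$ at any equilibrium, and at a global saddle point $\theta$ must then minimize $h$.

The matrix $\nabla_{xz}F$ is a constant plus a bilinear function of $(u,z)$, so the left-hand side of (P3) is zero. The parts of (P1) and (P2) concerning $z$ are clear. For the others, take $\vartheta\in\MM$ and a unit vector $(\eta_\theta,\eta_u)$ with $\eta_\theta$ normal to $\MM$ at $\vartheta$. With $g(\lambda)=\lambda\Gamma(\vartheta+\lambda\eta_\theta)\wedge\eta_u$,
\[
F(\vartheta+\lambda\eta_\theta,\lambda\eta_u,0)=h(\vartheta+\lambda\eta_\theta)+\tfrac12\norm{g(\lambda)}^2+\tfrac16\lambda^6\norm{\eta_u}^6 .
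\]
For small $\lambda\ge0$, the first term is at least $c\lambda^2\norm{\eta_\theta}^2$, which gives (P2), and its second derivative is at least $c\norm{\eta_\theta}^2$. Moreover, $g''=O(\norm{\eta_\theta})$ and $g=\lambda g'+O(\lambda^2\norm{\eta_\theta})$. Therefore
\[
\bigl(\tfrac12\norm{g}^2\bigr)''\ge\norm{g'}^2-C\lambda\norm{g'}\norm{\eta_\theta}-C\lambda^2\norm{\eta_\theta}^2\ge-C\lambda^2\norm{\eta_\theta}^2 ,
\]
and (P1) holds for small $\lambda_M$.
\end{proof}

\subsection{Drift along the saddle set}

Near $\cS$, let $\vartheta$ be the point of $\MM$ closest to $\theta$, and let $\Pi$ be the projection onto $T_\vartheta\MM$. Define the following functions of $\vartheta$:
\[
\kappa=\norm{\Gamma(\vartheta)}^2,\qquad e=\Gamma(\vartheta)/\sqrt\kappa,\qquad H=\nabla^2h(\vartheta),\qquad B=\sqrt\kappa\,\Pi D\Gamma(\vartheta)^\top .
\]
We decompose
\[
\theta=\vartheta+\nu,\qquad u=ae+\xi,\qquad z=be+\zeta,\qquad \xi,\zeta\perp e,
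\]
and put $y=(\nu;\xi;\zeta)$ and $r=\sqrt{a^2+b^2}$. Then $\rho^2=r^2+\norm{y}^2$. The constants and neighborhoods below do not depend on $\eps\in(0,1]$, except in statements about an individual trajectory as $t\to\infty$.

\begin{lemma}[Dynamics near the saddle set]\label{le:eqs}
With $\omega=\rho\norm{y}+\rho^5$, we have
\begin{align*}
\dot\vartheta&=aB\xi+O(\norm{y}^2+\rho^2\norm{y}), & \dot\nu&=-H\nu+O(\rho\norm{y}),\\
\dot a&=-b+O(\omega), & \dot\xi&=-\kappa\xi-\zeta+\eps ab^2Je+O(\omega),\\
\dot b&=a+O(\omega), & \dot\zeta&=\xi+\eps a^2bJe+O(\omega).
\end{align*}
\end{lemma}
\begin{proof}
At $\vartheta$, we have $\norm{u}^2\Gamma-(\Gamma^\top u)u=\sqrt\kappa(\norm{\xi}^2e-a\xi)$. Also, $\nabla h(\theta)=H\nu+O(\norm{\nu}^2)$. So~\eqref{eq:dyn-theta} becomes
\[
\dot\theta=-H\nu+a\sqrt\kappa\,D\Gamma(\vartheta)^\top\xi+O(\norm{y}^2+\rho^2\norm{y}).
\]
The equations for $\vartheta$ and $\nu$ follow from~\eqref{eq:dpi} and $\Pi H=0$. In particular, any smooth function of $\vartheta$ has time derivative $O(\rho\norm{y})$. Next, $z^\top Ju=O(\rho\norm{y})$ because $e^\top Je=0$, and $u^\top z=ab+O(\norm{y}^2)$. Hence
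\[
\dot u=-\kappa\xi-z+\eps ab^2Je+O(\omega),\qquad \dot z=u+\eps a^2bJe+O(\omega).
\]
Taking components along $e$ and orthogonal to $e$, and using $\dot e=O(\rho\norm{y})$, gives the other four equations.
\end{proof}

The variable $\zeta$ is damped at first order only through $\xi$. As usual for a damped oscillator, we account for this with a cross term. For $c_0\in(0,1/2]$, let
\[
Y=\tfrac12\norm{y}^2+c_0\,\xi^\top\zeta\asymp\norm{y}^2,\qquad W=\tfrac12r^2+Y\asymp\rho^2 .
\]

\begin{lemma}[Lyapunov estimates]\label{le:lyap}
There are $c_0,c_1>0$ such that, near $\cS$,
\begin{equation}\label{eq:lyap}
-\dot W\asymp\norm{y}^2+\rho^6,\qquad \dot Y\le-2c_1Y+C\rho^6 .
\end{equation}
\end{lemma}
\begin{proof}
For small $c_0$, the quadratic form
\[
Q=\nu^\top H\nu+(\kappa-c_0)\norm{\xi}^2+c_0\kappa\,\xi^\top\zeta+c_0\norm{\zeta}^2
\]
is at least $c_0\norm{y}^2/2$. Note that $W=\frac12(\norm{\nu}^2+\norm{u}^2+\norm{z}^2)+c_0\xi^\top\zeta$ and $\norm{\Gamma(\theta)\wedge u}^2=\kappa\norm{\xi}^2+O(\rho\norm{y}^2)$. Thus~\eqref{eq:energy} and Lemma~\ref{le:eqs} give
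\begin{align*}
\dot W&=-Q-\norm{u}^6-\norm{z}^6+O(c_0\rho^3\norm{y}+\rho\norm{y}^2),\\
\dot Y&=-Q+O(\rho^3\norm{y}+\rho\norm{y}^2),
\end{align*}
with constants independent of $c_0$. Since $\rho^3\le C(\norm{u}^3+\norm{z}^3+\norm{\nu}^3)$, the error in the first line is at most $\frac12(\norm{u}^6+\norm{z}^6)+C(c_0^2+\rho)\norm{y}^2$. Choosing first $c_0$ and then $\rho$ small proves the first claim. The second follows from Young's inequality.
\end{proof}

From now on, $\UU$ is the neighborhood $\{W<\delta^2\}$ of $\cS$, with $\delta>0$ small. It is positively invariant. Since $\dot W\le-cW^3$, all trajectories in $\UU$ satisfy
\begin{equation}\label{eq:decay}
\rho(t)\le C\min\{\rho(0),t^{-1/4}\}.
\end{equation}
We describe the drift by a tangent vector field $v$ on $\MM$ and a nondecreasing clock $s$,
\begin{equation}\label{eq:v}
v(\vartheta)=\Pi D\Gamma(\vartheta)^\top J\Gamma(\vartheta),\qquad s(t)=\int_0^t\frac{2\eps a^2b^2}{\kappa}\,dt' .
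\end{equation}
The next result isolates it through a near-identity change of variables, in the spirit of the method of averaging~\cite{Kha}.

\begin{proposition}[Drift equation]\label{pr:drift}
Extend $v$ to a Lipschitz map on $\real^l$ and let $\hat\vartheta=\vartheta+\kappa^{-1}B(a\xi+b\zeta)$. On $\UU\setminus\cS$, we have $\norm{\hat\vartheta-\vartheta}\le C\rho^2$ and
\begin{equation}\label{eq:drift}
\Bigl\|\ddt\hat\vartheta-\dot s\,v(\hat\vartheta)\Bigr\|\le-C\ddt\sqrt W .
\end{equation}
\end{proposition}
\begin{proof}
The first bound is clear. When we differentiate $a\xi+b\zeta$ using Lemma~\ref{le:eqs}, the terms $b\xi$ and $a\zeta$ cancel, leaving
\[
\ddt(a\xi+b\zeta)=-\kappa a\xi+2\eps a^2b^2Je+O(\rho\omega).
\]
After multiplication by $\kappa^{-1}B$, the first term cancels the leading term of $\dot\vartheta$. The second becomes $\dot s\,v(\vartheta)$, since $BJe=v(\vartheta)$. The time derivative of $\kappa^{-1}B$ is $O(\rho\norm{y})$, and $\dot s\,(v(\vartheta)-v(\hat\vartheta))=O(\rho^6)$. Hence the left-hand side of~\eqref{eq:drift} is
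\[
O(\norm{y}^2+\rho^2\norm{y}+\rho^6)=O\bigl((\norm{y}^2+\rho^6)/\rho\bigr),
\]
and the claim follows from~\eqref{eq:lyap}.
\end{proof}

It remains to show that the clock runs forever.

\begin{proposition}[The clock is logarithmic for almost every trajectory]\label{pr:clock}
For $\delta$ small, there is a set $\EE\subset\UU$ of measure zero, disjoint from $\{Y<r^2\}$, such that each trajectory starting in $\UU\setminus\EE$ satisfies $\rho(t)\asymp t^{-1/4}$ and $s(t)\asymp\log t$ as $t\to\infty$.
\end{proposition}
\begin{proof}
Let $\EE$ be the set of initial conditions in $\UU$ for which $Y\ge r^2$ at all $t\ge0$. It is closed in $\UU$ and contains $\cS$.

\emph{Step I: trajectories starting outside $\EE$.} Where $Y\le r^2$, we have $\rho\asymp r$, and Lemma~\ref{le:eqs} gives $\ddt r^2=O(r^3)$. At a point with $Y=r^2>0$, it follows that $\ddt(Y-r^2)\le-2c_1r^2+Cr^3<0$. A trajectory starting outside $\EE$ therefore satisfies $Y<r^2$ from some time on. From then on, $Z=Y/r^6$ obeys
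\[
\dot Z\le-(2c_1-Cr)Z+C\le-c_1Z+C,
\]
so it is bounded. Thus $\norm{y}^2=O(\rho^6)$ and $-\dot W\asymp W^3$, which gives $r\asymp\rho\asymp t^{-1/4}$. Finally,
\[
\ddt\operatorname{Im}(a+ib)^4=4\operatorname{Re}(a+ib)^4+O(\rho^5)=4(r^4-8a^2b^2)+O(\rho^5).
\]
Since $\rho^5$ is integrable, $\int_0^ta^2b^2=\frac18\int_0^tr^4+O(1)\asymp\log t$.

\emph{Step II: $\EE$ has measure zero.} Along a trajectory starting in $\EE$ we have $\rho^2\le CY$. By~\eqref{eq:lyap}, $\dot Y\le-c_1Y$, and hence $\rho(t)\le C\delta e^{-c_1t/2}$. The map $p\mapsto\chi=(\vartheta;a;b;y)$ is smooth and bi-Lipschitz on $\UU$. By Lemma~\ref{le:eqs},
\[
\dot\chi=L(\vartheta)\chi+R(p),\qquad L(\vartheta)\chi=(0;-b;a;-H\nu;-\kappa\xi-\zeta;\xi),
\]
where $L+L^\top\preceq0$, and $R$ is smooth and $O(\rho^2)$. Taylor's formula on the segment from $\pi(p)$ to $p$ writes $R(p)$ as a quadratic form in $p-\pi(p)$ with smooth coefficients. Therefore $\norm{R(p_1)-R(p_2)}\le C\bar\rho\norm{p_1-p_2}$, where $\bar\rho$ is the larger of the distances from $p_1$ and $p_2$ to $\cS$.

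Take two trajectories starting in $\EE$, and let $\Delta$ denote differences between them. Then
\[
\ddt\Delta\chi=L(\vartheta_1)\Delta\chi+O(\bar\rho\norm{\Delta\chi}),\qquad \int_0^\infty\bar\rho\,dt\le C\delta .
\]
Gronwall's inequality gives $\norm{\Delta\chi(t)}\le2\norm{\Delta\chi(0)}$ for small $\delta$. The linear part preserves $\norm{\Delta(a;b)}$, and $\Delta(a;b)\to0$. Consequently,
\[
\norm{\Delta(a;b)(0)}\le C\delta\norm{\Delta\chi(0)}.
\]
If $C\delta<1$, two points of $\EE$ with the same $(\vartheta,y)$ must thus coincide. By Fubini's theorem, $\EE$ has measure zero.
\end{proof}

\subsection{Realization of arbitrary flows}

We can now state our second main result.

\begin{theorem}[Every flow is a drift along a manifold of saddle points]\label{th:univ}
Let $\MM\subset\real^l$ be a compact manifold, and let $v$ be a smooth tangent vector field on $\MM$ with flow $\varphi$. There is a smooth $F:\real^{3l+2}\times\real^{2l+2}\to\real$ whose set of global saddle points is $\cS=\MM\times\{0\}\times\{0\}$, and which satisfies the proximal normal conditions on $\cS$ with $\alpha_1=\beta_1=6$ and $L_x=L_z=0$. Moreover, there are a neighborhood $\UU$ of $\cS$, a set $\EE$ of measure zero, and $C>0$ such that:
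\begin{enumerate}
\item for each trajectory of $\SD$ starting in $\UU$, there are $q\in\MM$ and a continuous nondecreasing function $s$, with $s(0)=0$, such that
\[
\norm{p(t)-\varphi_{s(t)}(q)}\le C\rho(t)\quad\text{for all }t\ge0;
\]
\item if $p(0)\notin\EE$, then $\rho(t)\asymp t^{-1/4}$ and $s(t)\asymp\log t$ as $t\to\infty$;
\item each $q\in\MM$ arises in (i) from initial conditions in $\UU\setminus\EE$ arbitrarily close to $q$.
\end{enumerate}
If $\MM$ is a regular level set of a polynomial map and $v$ is the restriction of a polynomial map, then $F$ can be taken to be a polynomial.
\end{theorem}
\begin{proof}
\emph{Step I: choice of $\Gamma$.} We use the classical fact that every one-form is a pullback of the canonical one-form, cf.\ the universal connections of~\cite{NR}. Let $\tilde v:\real^l\to\real^l$ be a smooth extension of $v$, and set
\[
\Gamma=(\Gamma_1;\Gamma_2),\qquad \Gamma_1(\theta)=\tfrac12\bigl(\tilde v(\theta);-\theta^\top\tilde v(\theta)\bigr),\qquad \Gamma_2(\theta)=(\theta;1).
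\]
Then $\Gamma$ never vanishes and $\Gamma_1^\top\Gamma_2\equiv0$. Differentiating this identity gives
\[
D\Gamma^\top J\Gamma=D\Gamma_2^\top\Gamma_1-D\Gamma_1^\top\Gamma_2=2D\Gamma_2^\top\Gamma_1=\tilde v .
\]
So the field in~\eqref{eq:v} is the given one. Define $F$ by~\eqref{eq:F}. In the polynomial case, with $\MM=g^{-1}(0)$, take $h=\norm{g}^2$ and $\tilde v$ polynomial. Lemma~\ref{le:hyp} gives the claims on $\cS$, and Proposition~\ref{pr:clock} gives (ii) for the clock in~\eqref{eq:v}.

\emph{Step II: choice of $\eps$ and proof of (i).} We make the error in~\eqref{eq:drift} decay faster than the flow expands, as in the shadowing of asymptotic pseudotrajectories~\cite{BH}. Extend $v$ to a smooth, compactly supported field on $\real^l$, with Lipschitz constant $\ell$ and flow still denoted by $\varphi$. Trajectories in $\cS$ are constant and have $s\equiv0$, so consider one in $\UU\setminus\cS$. By~\eqref{eq:lyap}, $\dot s\le C\eps\rho^4\le-C\eps\dot W/W$, with $C$ independent of $\eps$. Fix $\eps$ so that $\ell\dot s\le-\frac14\dot W/W$. Then, for $t'\ge t$,
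\begin{equation}\label{eq:expansion}
\norm{D\varphi_{s(t)-s(t')}}\le e^{\ell(s(t')-s(t))}\le\bigl(W(t)/W(t')\bigr)^{1/4}.
\end{equation}
Let $q(t')=\varphi_{-s(t')}(\hat\vartheta(t'))$. For fixed $t$, the derivative of $t'\mapsto\varphi_{s(t)}(q(t'))$ is $D\varphi_{s(t)-s(t')}$ applied to $\frac{d}{dt'}\hat\vartheta-\dot s\,v(\hat\vartheta)$. By~\eqref{eq:drift} and~\eqref{eq:expansion}, the length of this curve over $[T,\infty)$, for $T\ge t$, is at most
\begin{equation}\label{eq:tail}
CW(t)^{1/4}\int_T^\infty W^{-1/4}\Bigl(-\frac{d}{dt'}\sqrt W\Bigr)dt'=2CW(t)^{1/4}W(T)^{1/4}.
\end{equation}
Taking $t=0$ shows that $q(t')$ has a limit $q$. By~\eqref{eq:expansion}, the distance from $q(t')$ to $\varphi_{-s(t')}(\vartheta(t'))\in\MM$ is $O(W(t')^{3/4})$, so $q\in\MM$. Taking $T=t$ in~\eqref{eq:tail} gives $\norm{\hat\vartheta(t)-\varphi_{s(t)}(q)}\le C\rho(t)$, and (i) follows.

\emph{Step III: proof of (iii).} By~\eqref{eq:decay} and~\eqref{eq:tail}, the convergence $q(t')\to q$ is uniform over initial conditions in $\UU\setminus\cS$. Hence $q$ depends continuously on them. For small $a_0>0$, map $\vartheta_0\in\MM$ to the point $q$ associated with the initial condition $(\vartheta_0,a_0e(\vartheta_0),0)$. This initial condition has $Y=0<r^2$, so it lies outside $\EE$. By (i) at $t=0$, the map moves points by at most $Ca_0$. It is therefore homotopic to the identity of $\MM$. It has degree one modulo two on each component, and so it is onto.
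\end{proof}

The stability hypothesis of~\cite[Proposition 5.5]{CGC} is thus, at order six, as general as the stability problem for arbitrary vector fields.

\begin{corollary}[Limit sets and stability of individual saddle points]\label{co:stab}
In Theorem~\ref{th:univ}, the limit sets of the trajectories starting in $\UU\setminus\EE$ are exactly the limit sets of the forward orbits of $v$. A point of $\cS$ is stable under $\SD$ if and only if it is a stable equilibrium of $v$.
\end{corollary}
\begin{proof}
Outside $\EE$, the clock maps $[0,\infty)$ onto itself, so the first claim follows from (i)--(iii). By (i) and~\eqref{eq:decay}, $\norm{p(t)-\varphi_{s(t)}(q)}\le C\rho(0)$ for all $t\ge0$. Hence a stable equilibrium of $v$ is stable under $\SD$. Conversely, let $q_0\in\cS$ be stable under $\SD$. By (iii) and the same bound, the forward orbit of any $q$ near $q_0$ lies arbitrarily close to a trajectory of $\SD$ starting near $q_0$. So it remains near $q_0$.
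\end{proof}

We finish with the polynomial from the introduction, for which the conclusion is global.

\begin{theorem}[A polynomial for which almost no trajectory converges]\label{th:circle}
For $F$ in~\eqref{eq:circle}, $\saddleset{F}$ is the circle $\cS=\{\norm{\theta}=1,\ u=z=0\}$. It consists of global saddle points and is locally asymptotically stable. For almost every initial condition in $\real^6$, the trajectory of $\SD$ is bounded and its limit set is all of $\cS$. In particular, no saddle point is stable.
\end{theorem}
\begin{proof}
The function is~\eqref{eq:F} with $l=m=2$, $h=\frac14(\norm{\theta}^2-1)^2$, $\Gamma(\theta)=\theta$, and $\eps=1$. At a saddle point, $u=z=0$ by~\eqref{eq:energy}, and $\theta$ is a local minimizer of $h$. Together with Lemma~\ref{le:hyp} and~\eqref{eq:decay}, this proves the claims on $\cS$. We have
\[
\frac12\ddt\norm{\theta}^2=\norm{\theta}^2(1-\norm{\theta}^2)-\det(\theta,u)^2 .
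\]
With~\eqref{eq:energy}, this shows that all trajectories are bounded and $(u,z)\to0$. If $\theta(0)\ne0$, then $\ddt\log\norm{\theta}=1-\norm{\theta}^2+O(\norm{u}^2)$. Hence $\norm{\theta}\to1$ and the trajectory enters $\UU$. The time-$j$ maps of the flow are diffeomorphisms onto their images, so the initial conditions that lie in $\EE$ at some integer time $j\ge0$ form a set of measure zero. After a shift of time, almost every trajectory therefore starts in $\UU\setminus\EE$, and $s(t)\to\infty$ by Proposition~\ref{pr:clock}.

Identify $\real^2$ with $\mathbb{C}$. Then $v(\vartheta)=J\vartheta=i\vartheta$. By Proposition~\ref{pr:drift}, the derivative of $\exp(-is)\hat\vartheta$ is integrable. Thus $\theta(t)=\exp(is(t))(q+o(1))$ with $|q|=1$, and the limit set is the whole circle.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that, for $\CC^5$ functions and manifolds of saddle points, the proximal normal conditions guarantee convergence to a point exactly when their order is less than six. Indeed, the functions of Section~\ref{sec:six} have $L_x=L_z=0$, so they satisfy the conditions for every pair $\alpha_1,\beta_1\ge6$. At the critical order, the drift along a compact manifold is at most logarithmic and can follow any smooth flow. We have not classified the individual pairs in which exactly one exponent is at least six. Other questions left open are the value of the threshold for functions that are only $\CC^2$, and the case of saddle sets with singularities.

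\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}

We prove the two auxiliary results used in Section~\ref{sec:below}. The first localizes the classical interchangeability of global saddle points~\cite{BO}. The neighborhoods in the definition of a saddle point need not have uniform size, and we get around this with Baire's theorem.

\begin{lemma}[Manifolds of saddle points are locally products]\label{le:product}
Let $\cS\subset\saddleset{F}$ be a manifold with a neighborhood that contains no other saddle points. Near each of its points, $\cS$ coincides with a product $\MM\times\NN$ of smooth embedded submanifolds of $\real^n$ and $\real^m$.
\end{lemma}
\begin{proof}
Let $\cS_j$ be the set of $(x_*,z_*)\in\cS$ for which the saddle inequalities hold whenever $\norm{x-x_*}\le1/j$ and $\norm{z-z_*}\le1/j$. These sets are closed and cover $\cS$. By Baire's theorem, the union of their relative interiors is dense in $\cS$. Let $(x_1,z_1)$ be in the relative interior of $\cS_j$, and let $(x_2,z_2)\in\cS$ be sufficiently close to it. Then
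\[
F(x_1,z_1)\le F(x_2,z_1)\le F(x_2,z_2)\le F(x_1,z_2)\le F(x_1,z_1),
\]
so these values are equal. For $z$ near $z_2$ and $x$ near $x_1$, it follows that
\[
F(x_1,z)\le F(x_1,z_1)=F(x_1,z_2)=F(x_2,z_2)\le F(x,z_2).
\]
Thus $(x_1,z_2)$ is a saddle point, and it belongs to $\cS$. Applying this along curves through $(x_1,z_1)$ shows that the tangent space there is invariant under $(\tau_x,\tau_z)\mapsto(0,\tau_z)$. By continuity, the same holds at every point of $\cS$.

The projection $\Pi$ is therefore block diagonal everywhere. Its two blocks are continuous families of projections, so their ranks $n_1$ and $n_2$ are locally constant. By the constant rank theorem, the maps $(x,z)\mapsto x$ and $(x,z)\mapsto z$ send a small neighborhood of any point of $\cS$ into submanifolds $\MM$ and $\NN$ of dimensions $n_1$ and $n_2$. This neighborhood lies in $\MM\times\NN$ and has the same dimension, so it is open in it.
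\end{proof}

The second result is a local form of Glaeser's inequality~\cite{Gla}.

\begin{lemma}[Derivative of a nonnegative function]\label{le:glaeser}
Let $\psi:[-s_0,s_0]\to[0,\infty)$ be $\CC^2$, with $|\psi''|\le K$ and $\psi(0)\le Ks_0^2$. Then $|\psi'(0)|\le\frac32\sqrt{K\psi(0)}$.
\end{lemma}
\begin{proof}
If $\psi(0)=0$, then $0$ is a minimizer and $\psi'(0)=0$. Otherwise, let $s=\sqrt{\psi(0)/K}\le s_0$. Taylor's formula at $s$ or at $-s$ gives $0\le\psi(0)-s|\psi'(0)|+Ks^2/2$, which is the claim.
\end{proof}

\end{document}
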